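# Checking an $\mathcal{EL}$ Ontology against a Template Is Undecidable, and Finite Expansions Cannot Be Computed

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that it is undecidable whether an $\mathcal{EL}$ ontology with general concept inclusions entails all instances, over its own signature, of one fixed axiom with three concept variables. The same holds for satisfaction of one fixed generator whose variables range over all $\mathcal{EL}$ concepts.

We also eliminate negation-as-failure from generators that query a finite signature and leave the consequences over it unchanged. Together, these results answer two questions of Forssell et al. for negation-free GBoxes over all $\mathcal{EL}$ concepts. Having a finite expansion is $\Sigma^0_2$-complete, and no algorithm computes a finite expansion even when one is promised to exist.

## 1 Introduction

Forssell, Kindermann, Lupp, Sattler and Thorstensen [8] describe regularities in ontologies by *generators*. A generator requires that whenever an instance of one template is entailed, so is the corresponding instance of another. Closing an ontology under a set of generators, called a GBox, yields its *expansion*. When variables range over infinitely many concepts, the expansion may have no finite axiomatization. The first open problems in [8] ask when one can decide whether it has one, and how to compute it.

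There is an obvious procedure: fire the generators fairly, and stop as soon as the ontology built so far satisfies all of them. By compactness, this moment arrives exactly when a finite expansion exists. All the procedure needs is a test of whether a given finite ontology satisfies a given generator. An engineer needs the same test to check that an ontology follows a design pattern.

We prove that this test does not exist, already for $\mathcal{EL}$, and that no other procedure can replace the obvious one.

* **Satisfaction is $\Pi^0_1$-complete** (Theorem 4.7). This holds for a fixed generator, and also for a fixed ontology. If variables range over the concepts in the ontology's signature, the generator needs no body. The ontologies use cyclic general concept inclusions.
* **Negative guards can be eliminated** (Theorem 4.10) from GBoxes that only observe the input ontology, in the sense of Definition 4.9. The resulting expansion is logically equivalent to the intended theory, including on the auxiliary symbols.
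* **Finite representability is $\Sigma^0_2$-complete, and finite expansions are not computable** (Theorem 4.11), for negation-free GBoxes over all $\mathcal{EL}$ concepts.

It is not surprising that repeatedly firing generators can simulate a machine. In the first result, however, nothing is fired, and each single instance can be checked in polynomial time. The whole computation has to be contained in one counterexample, in a logic without negation or universal restrictions.

### 1.1 Examples

**Example 1.1 (Dependence on the language).** Let $\mathcal O=\{\mathsf{Animal}\sqsubseteq\exists\mathsf{hasChild}.\mathsf{Animal}\}$ and
$$g:\{?X\sqsubseteq\mathsf{Animal}\}\to\{?X\sqsubseteq\exists\mathsf{hasChild}.?X\}.$$
Over the signature of $\mathcal O$, every concept subsumed by $\mathsf{Animal}$ is equivalent to it, so $g$ is satisfied. Over all concepts, $\mathsf{Animal}\sqcap\mathsf{Tame}$ is a counterexample.

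**Example 1.2 (Counterexamples as runs).** Let $X=\exists r.C_1\sqcap\dots\sqcap\exists r.C_n$, and suppose that no left-hand side in the ontology subsumes $X$. Then
$$X\not\sqsubseteq\exists r.X\quad\text{iff}\quad\text{for every } i \text{ there is } k \text{ with } C_i\not\sqsubseteq\exists r.C_k .$$
So one failed instance says that every member of a set of unbounded size has a "successor" in that set. We will design an ontology in which this successor relation makes a collection of timers tick.

## 2 Preliminaries

*Concepts* are built from $\top$ and concept names by $C\sqcap D$ and $\exists r.C$. Every concept is a conjunction of names and existential restrictions, its *conjuncts*. Its *depth* is the nesting depth of $\exists$. An *axiom* is an inclusion $C\sqsubseteq D$, a *theory* is a set of axioms, and an *ontology* is a finite theory. We write $C\sqsubseteq_{\mathcal T}D$ for $\mathcal T\models C\sqsubseteq D$. For ontologies this is decidable in polynomial time [5]. A *$\Sigma$-concept* uses only concept and role names from $\Sigma$.

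We use the standard canonical model $\mathcal I_{\mathcal T}$ (cf. [5]), whose elements are all concepts. Initially, $C$ carries the names among its conjuncts and has an $r$-edge to $D$ for each conjunct $\exists r.D$. Whenever $C$ satisfies the left-hand side of an axiom, it receives names and edges in the same way from the conjuncts of the right-hand side. The model $\mathcal I_{\mathcal T}$ is the least fixpoint of this process.

**Lemma 2.1.** *$\mathcal I_{\mathcal T}$ is a model of $\mathcal T$, and the element $C$ satisfies $D$ iff $C\sqsubseteq_{\mathcal T}D$.*

*Proof.* By induction on depth, every concept satisfies itself. Hence applying an axiom makes its right-hand side true, and the fixpoint is a model. This gives "if". By induction on the construction, every name $P$ given to $C$ has $C\sqsubseteq_{\mathcal T}P$, and every $r$-edge from $C$ to $D$ has $C\sqsubseteq_{\mathcal T}\exists r.D$. This gives "only if". ∎

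Below, *successors* of a concept are its successors in the canonical model.

**Lemma 2.2.** *Let $\mathcal O$ be over $\Sigma$, and let $\mathcal T\supseteq\mathcal O$ add only axioms whose left-hand sides contain a symbol outside $\Sigma$. For a $\Sigma$-concept $C$, we have $C\sqsubseteq_{\mathcal T}D$ iff $D$ is a $\Sigma$-concept and $C\sqsubseteq_{\mathcal O}D$.*

*Proof.* In the construction of $\mathcal I_{\mathcal T}$, a $\Sigma$-concept receives only names in $\Sigma$ and $\Sigma$-edges to $\Sigma$-concepts. The added axioms never apply to it. ∎

Given distinct role names $u,v$, we write $(C\sqsubseteq D)\vee(C'\sqsubseteq D')$ for the single axiom
$$\exists u.(\exists u.C\sqcap\exists v.D')\sqcap\exists u.(\exists u.D\sqcap\exists v.C')\ \sqsubseteq\ \exists u.(\exists u.D\sqcap\exists v.D').$$
Iterated uses of $\vee$ associate to the right.

**Lemma 2.3.** *If $u,v$ occur on no right-hand side in $\mathcal T$, then $\mathcal T\models\alpha\vee\beta$ iff $\mathcal T\models\alpha$ or $\mathcal T\models\beta$, for all axioms $\alpha,\beta$.*

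*Proof.* The canonical model has only its initial $u$- and $v$-edges. So the left-hand side above has just the two displayed $u$-successors. The first satisfies $\exists u.D\sqcap\exists v.D'$ iff $C\sqsubseteq_{\mathcal T}D$, and the second does so iff $C'\sqsubseteq_{\mathcal T}D'$. ∎

## 3 Generators and GBoxes

We recall the definitions of [8], restricted to concept variables. A *template* is a finite set of axioms in which variables $?X,?Y,\dots$ may stand for concepts. A *language* $\mathcal L$ is a set of variable-free concepts, and an $\mathcal L$-substitution maps variables into $\mathcal L$. We write $\mathcal L_{\rm all}$ for the set of all concepts, over infinitely many concept and role names.

**Definition 3.1.** A *generator* $T_B\to T_H$ consists of two templates, such that each variable of $T_H$ occurs in $T_B$. A theory $\mathcal T$ *satisfies* it w.r.t. $\mathcal L$ if $\mathcal T\models T_B\sigma$ implies $\mathcal T\models T_H\sigma$ for all $\mathcal L$-substitutions $\sigma$. A *GBox* is a finite set of generators.

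**Definition 3.2.** The *expansion* $\mathsf{Exp}(G,\mathcal O,\mathcal L)$ is the weakest theory, up to equivalence, that entails $\mathcal O$ and satisfies $G$ w.r.t. $\mathcal L$. It is *finitely representable* if it is equivalent to an ontology, which we then call a *finite expansion*.

The expansion always exists. Let $\mathcal O_0=\mathcal O$, and obtain $\mathcal O_{n+1}$ by adding every $T_H\sigma$ with $\mathcal O_n\models T_B\sigma$. The union $\mathcal O_\omega$ satisfies $G$ by compactness. Every theory that entails $\mathcal O$ and satisfies $G$ entails each $\mathcal O_n$, by induction.

## 4 Results

We first encode machines by timers that all have the same unknown duration. We then implement these timers in $\mathcal{EL}$ and obtain the undecidability of satisfaction. Finally, we eliminate negative guards and turn to finite representability.

### 4.1 Machines as schedules

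A *machine* $M$ is a deterministic two-counter machine that starts with zero counters, never stops, and has some *marked* instructions. Let $S(M)$ be the set of $t$ such that $M$ is at a marked instruction after $t$ steps. By prefixing idle steps, we assume $0,1\notin S(M)$.

Two-counter machines simulate Turing machines [12]. So from an index of a recursively enumerable set we can compute an $M$ that visits a marked instruction once for each element of the set. By standard facts on index sets [14], finiteness of $S(M)$ is $\Sigma^0_2$-hard. Emptiness of $S(M)$ is $\Pi^0_1$-hard, even among machines with $|S(M)|\le1$.

Consider infinite words with six tracks $0,\dots,5$, each over the letters $\mathsf s,\mathsf w,\mathsf e$ (set, wait, end). A *block* has the form $\mathsf s\mathsf w^+\mathsf e$ or $\mathsf{ss}\mathsf w^+\mathsf e$, or is one of the infinite blocks $\mathsf{sw}^\omega$ and $\mathsf{ssw}^\omega$. A word is *well formed* if each track is a concatenation of blocks. For $N\ge3$, it is an *$N$-schedule* if moreover every block has exactly $N-2$ letters $\mathsf w$.

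**Lemma 4.1.** *From $M$ one can compute a finite directed graph with a start node $q_0$, whose other nodes are labelled by six-track letters, with the following properties.*

1. *Every infinite path from $q_0$ spells, after $q_0$, a well-formed word.*
2. *For $N\ge3$, some such path spells an $N$-schedule iff $N-1\in S(M)$.*

*Proof.* We describe a nondeterministic finite automaton all of whose infinite runs accept. Storing the last letter in the state turns it into the required graph.

Let $x_1(t)$ and $x_2(t)$ count the increments and decrements of the first counter in the first $t$ steps. Define $x_3,x_4$ likewise for the second counter, and put $x_0(t)=0$ and $x_5(t)=t$. Number positions from $1$ and blocks from $0$.

The automaton checks well-formedness. It demands that block $0$ of each track has one $\mathsf s$, and that block $t+1$ of track $i$ has two iff step $t+1$ increases $x_i$. In an $N$-schedule meeting these demands, block $t$ of track $i$ ends at position
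$$(t+1)N+x_i(t).$$
Let *round* $t$ run from the end of block $t$ on track $0$ until just before the next $\mathsf e$ on that track. Since $0\le x_i(t)\le t$, for $t\le N-1$ each track ends exactly one block in round $t$, at offset $x_i(t)$.

Finite memory therefore suffices to impose the demands. At the start of round $t$, the automaton knows the current instruction and guesses which counters are zero. This determines step $t+1$. It verifies the guesses by checking whether tracks $1$ and $2$, respectively $3$ and $4$, read $\mathsf e$ simultaneously.

The first round in which track $5$ reads $\mathsf e$ at the last position is round $N-1$. After this round the automaton blocks unless the instruction of the round was marked. If it was, the automaton checks only well-formedness from then on. ∎

### 4.2 An ontology of registers

We use twelve *registers* $i^+,i^-$, for $0\le i\le5$. A *control graph* $\Gamma$ is a finite directed graph, whose nodes we call *states*, together with a *mode* $\mu(q,j)\in\{\mathsf z,\mathsf a,\mathsf b,\mathsf b_1\}$ for each state $q$ and register $j$. Mode $\mathsf z$ sets a register. Mode $\mathsf a$ will force it to decrease by at least one, and mode $\mathsf b$ by at most one. Mode $\mathsf b_1$ is mode $\mathsf b$ together with a test that the value is at most one.

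Let $\Sigma$ consist of the role $r$ and the concept names
$$Q_q,\ K,\ K_j,\ A,\ A_0,\ A_1,\ B_0,\ B_1,\ Z,\ U,$$
for all states $q$ and registers $j$. We abbreviate $\exists r.(K_j\sqcap C)$ by $\Diamond_jC$, and put
$$\begin{aligned}
\mathsf{Off}_j&=\exists r.U\sqcap(\text{all names except }K_j\text{ and }U),\\
\mathsf{Full}_j&=K_j\sqcap A_0\sqcap A_1\sqcap B_0\sqcap B_1,\\
\mathsf{Next}_q&=\exists r.U\sqcap(\text{all }Q_p\text{ with }q\not\to p),\\
\mathsf{Set}_j&=\exists r.\mathsf{Off}_j\sqcap\exists r.\mathsf{Full}_j\sqcap(\text{all }Q_p\text{ with }\mu(p,j)=\mathsf z).
\end{aligned}$$
Here "names" are the concept names in $\Sigma$. The ontology $\mathcal O_\Gamma$ has the following axioms, for all states $q$, registers $j\ne l$ and $c\in\{0,1\}$:
$$\begin{aligned}
&U\sqsubseteq\exists r.U\sqcap(\text{all names}),&&&&(1)\\
&K\sqsubseteq Q_q,&&K_j\sqsubseteq K\sqcap\exists r.K_j\sqcap\exists r.\mathsf{Off}_j,&&(2)\\
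&K_j\sqcap A_c\sqsubseteq A\sqcap\Diamond_j(A_0\sqcap A_1),&&K_j\sqcap\Diamond_jA\sqsubseteq A,&&(3)\\
&K_j\sqcap\Diamond_jB_c\sqsubseteq B_0\sqcap B_1,&&&&(4)\\
&Z\sqsubseteq A_0\sqcap B_0,&&K_j\sqcap K_l\sqsubseteq Z,&&(5)\\
&\mathsf{Full}_j\sqsubseteq\exists r.\mathsf{Full}_j,&&&&(6)\\
&Q_q\sqsubseteq\exists r.\mathsf{Next}_q\sqcap\exists r.\mathsf{Set}_j.&&&&(7)
\end{aligned}$$

Up to and including Proposition 4.6, all concepts are $\Sigma$-concepts and subsumption is w.r.t. $\mathcal O_\Gamma$. By (1), $U$ is subsumed by every concept. Hence
$$E\not\sqsubseteq K_j\quad\text{implies}\quad\mathsf{Off}_j\sqsubseteq E.\tag{8}$$
We say that $C$ *has* the name $P$ *at depth* $h\ge0$ in register $j$ if $C\sqsubseteq\Diamond_j^hP$. The purpose of $\mathsf{Off}_j$ is to confine the reason for a non-subsumption to one register.

**Lemma 4.2.** *Suppose $D_i\sqsubseteq\exists r.D_{i+1}\sqcap\exists r.\mathsf{Off}_j$ for all $i\ge0$. If $D_0\not\sqsubseteq E$, then there are $i\ge0$ and a name $P$ with $E\sqsubseteq\Diamond_j^iP$ and $D_i\not\sqsubseteq P$.*

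*Proof.* We use induction on the depth of $E$. Some conjunct of $E$ does not subsume $D_0$. If it is a name, take $i=0$. If it is $\exists r.E'$, then $D_1\not\sqsubseteq E'$ and $\mathsf{Off}_j\not\sqsubseteq E'$. By (8), $E'\sqsubseteq K_j$. Now apply the induction hypothesis to $E'$ and $D_1,D_2,\dots$. ∎

**Definition 4.3.** The following concepts are *forbidden*:

* every name other than the $Q_q$, and $Q_p\sqcap Q_q$ for $p\ne q$;
* $Q_q\sqcap\Diamond_jB_c$, if $\mu(q,j)=\mathsf a$;
* $Q_q\sqcap\Diamond_jA$, if $\mu(q,j)\in\{\mathsf b,\mathsf b_1\}$;
* $Q_q\sqcap\Diamond_j^2B_c$, if $\mu(q,j)=\mathsf b_1$.

A concept is *legal* if no forbidden concept subsumes it. A legal $C$ *has state* $q$ if $C\sqsubseteq Q_q$. We put
$$\begin{aligned}
\operatorname{first}_j(C)&=\inf\{h\ge1: C\sqsubseteq\Diamond_j^hA_c\text{ for some }c\},\\
\operatorname{last}_j(C)&=\sup\{h\ge1: C\sqsubseteq\Diamond_j^hB_c\text{ for some }c\},
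\end{aligned}$$
with $\inf\emptyset=\infty$, $\sup\emptyset=0$ and $\infty-1=\infty$.

Call $K$, $K_j$ and the $Q_q$ *basic* for register $j$. They all subsume $K_j$. For $P\in\{Z,U,K_l\}$ with $l\neq j$, we have $K_j\sqcap P\sqsubseteq A_0\sqcap B_0$. Also, (3) and (4) propagate $A$ and $B_c$ back to depth $1$. This gives the following observation.

> $(\ast)$ Suppose a legal concept with state $q$ has a non-basic name $P$ at depth $i$ in register $j$. Then $i\ge1$. If $\mu(q,j)=\mathsf a$, then $P\in\{A,A_0,A_1\}$. If $\mu(q,j)\in\{\mathsf b,\mathsf b_1\}$, then $P\in\{B_0,B_1\}$.

**Lemma 4.4.** *Let $C$ and $C'$ be legal.*

1. *If $C$ has state $q$ and $C\not\sqsubseteq\exists r.C'$, then $C'$ has a state $p$ with $q\to p$. Whenever $\mu(p,j)=\mathsf z$, the value $\operatorname{first}_j(C')$ is finite and at most $\operatorname{last}_j(C')$.*
2. *If $C'$ has state $p$ and $C\not\sqsubseteq\exists r.(K\sqcap C')$, then*
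$$\begin{aligned}
\operatorname{first}_j(C')&\le\operatorname{first}_j(C)-1&&\text{if }\mu(p,j)=\mathsf a,\\
\operatorname{last}_j(C')&\ge\operatorname{last}_j(C)-1&&\text{if }\mu(p,j)\in\{\mathsf b,\mathsf b_1\},\\
\operatorname{last}_j(C')&\le1&&\text{if }\mu(p,j)=\mathsf b_1.
\end{aligned}$$

Note that part 2 applies whenever part 1 does.

*Proof.* (1) By (7), $\mathsf{Next}_q\not\sqsubseteq C'$. Every existential restriction subsumes $\exists r.U$, so some name among the conjuncts of $C'$ does not subsume $\mathsf{Next}_q$. By legality it is some $Q_p$, and then $q\to p$.

Let $\mu(p,j)=\mathsf z$. Again by (7), $\mathsf{Set}_j\not\sqsubseteq C'$. Apply Lemma 4.2 to $\mathsf{Set}_j,\mathsf{Full}_j,\mathsf{Full}_j,\dots$ to obtain $i$ and $P$. The only name subsuming $C'$ is $Q_p$, which subsumes $\mathsf{Set}_j$, so $i\ge1$. Since $\mathsf{Full}_j\not\sqsubseteq P$, the name $P$ is $Z$, $U$ or some $K_l$ with $l\ne j$. Hence $C'$ has both $A_0$ and $B_0$ at depth $i$.

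(2) Suppose $C\sqsubseteq\Diamond_j^hP_0$ with $h\ge1$, and put $D_i=K_j\sqcap\Diamond_j^{h-1-i}P_0$ for $i<h$. Since $C\sqsubseteq\exists r.D_0$ and $D_0\sqsubseteq K$, we have $D_0\not\sqsubseteq C'$.

For mode $\mathsf a$, let $P_0=A_c$ and continue with $D_i=K_j\sqcap A_0\sqcap A_1$ for $i\ge h$. Lemma 4.2 gives $i$ and $P$. Every $D_i$ is subsumed by $A$ and by the basic names. By $(\ast)$, $P\in\{A_0,A_1\}$ and $i\ge1$. As $D_i\not\sqsubseteq P$, we get $i\le h-1$.

For modes $\mathsf b$ and $\mathsf b_1$, let $P_0=B_c$ and continue with $D_i=K_j$. Lemma 4.2 and $(\ast)$ give $P\in\{B_0,B_1\}$ at a depth $i\ge1$ with $D_i\not\sqsubseteq P$. By (4), $i\ge h-1$.

The last inequality follows from legality and (4). ∎

Lemma 4.4 constrains arbitrary legal concepts. For the converse direction we use concepts of a specific shape. Fix $N\ge3$. Let $q$ be a state and let $h_j\in\{1,\dots,N\}$ be values, with $h_j=N$ in mode $\mathsf z$ and $h_j=1$ in mode $\mathsf b_1$. The *exact concept* $[q,\vec h]$ is the conjunction of $Q_q$ and all $\Diamond_j^{h_j}P_j$. Here $P_j$ is $Z$ in mode $\mathsf z$, $A_c$ in mode $\mathsf a$, and $B_c$ otherwise, where $c=(N-h_j)\bmod2$.

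We say that $[p,\vec h']$ *follows* $[q,\vec h]$ if $q\to p$ and $h'_j=h_j-1$ whenever $\mu(p,j)\ne\mathsf z$.

**Lemma 4.5.** *Exact concepts are legal. If $C'$ follows $C$, then $C\not\sqsubseteq\exists r.C'$.*

*Proof.* The following table lists which of $A_0,A_1,B_0,B_1,Z$ the concept $\Diamond_j^hP$ has at depth $i\ge1$ in register $j$.

| $P$ | $i<h$ | $i=h$ | $i>h$ |
|---|---|---|---|
| $A_c$ | none | $A_c$ | $A_0,A_1$ |
| $B_c$ | $B_0,B_1$ | $B_c$ | none |
| $Z$ | $B_0,B_1$ | $Z,A_0,B_0$ | $A_0,A_1$ |

To verify it, note that an element of the canonical model carries $K_j$ only if $K_j$ or $U$ is one of its conjuncts. Along the $K_j$-paths in question, names are therefore derived only by (2), by (3) and (4) for this $j$, and by the first axiom of (5). These axioms inspect only $K_j$-successors. Applying them gives the table, and (6) never becomes applicable. In the second row, $A$ is never derived.

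The concept $C=[q,\vec h]$ carries only the name $Q_q$. Its successors are $\mathsf{Next}_q$, the $\mathsf{Set}_j$, and the concepts $R_j=K_j\sqcap\Diamond_j^{h_j-1}P_j$. Only $R_j$ carries $K_j$. So the table describes register $j$ of $C$, and $C$ is legal.

Let $C'=[p,\vec h']$ follow $C$, with end markers $P'_j$. We show that $C'$ subsumes no successor of $C$.

* We have $\mathsf{Next}_q\not\sqsubseteq Q_p$. If $\mu(p,j)\ne\mathsf z$, then also $\mathsf{Set}_j\not\sqsubseteq Q_p$.
* If $\mu(p,j)=\mathsf z$, then $\mathsf{Set}_j\not\sqsubseteq\Diamond_j^NZ$. Indeed, the $K_j$-paths from $\mathsf{Set}_j$ visit only $\mathsf{Full}_j$, $K_j\sqcap A_0\sqcap A_1$ and $K_j$, and none of these carries $Z$.
* If $R_j\sqsubseteq C'$, then $C$ has $P'_j$ at depth $h'_j+1$. For $P'_j=Z$ this depth is $N+1$. Otherwise it is $h_j$, and the index of $P'_j$ differs from $(N-h_j)\bmod 2$. The table excludes both cases. ∎

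### 4.3 Satisfaction of generators

We turn the graph of Lemma 4.1 into a control graph $\Gamma_M$. Its nodes are the *main* states. We add three *calibration* states with edges $p_1\to p_1$, $p_1\to p_2$, $p_2\to p_3$ and $p_3\to p_3$. The modes are as follows.

| state | mode of $i^+$ | mode of $i^-$ |
|---|---|---|
| $q_0$, $p_3$, or $\mathsf s$ on track $i$ | $\mathsf z$ | $\mathsf z$ |
| $\mathsf w$ on track $i$ | $\mathsf a$ | $\mathsf b$ |
| $\mathsf e$ on track $i$ | $\mathsf a$ | $\mathsf b_1$ |
| $p_1$ | $\mathsf b$ | $\mathsf a$ |
| $p_2$ | $\mathsf b_1$ | $\mathsf a$ |

In a run through the main states, register $i^+$ bounds the length of a block from above and $i^-$ bounds it from below. A second run, through the calibration states, exchanges the two roles and forces all these bounds to agree.

For concepts $X,Y,V$, put $\hat X=X\sqcap\exists r.Q_{q_0}$ and $\hat Y=Y\sqcap\exists r.(Q_{p_1}\sqcap V)$. We call $(X,Y,V)$ a *counterexample* if $\mathcal O_{\Gamma_M}$ entails none of the following axioms:
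$$\begin{aligned}
&\text{(a)}\quad\hat X\sqsubseteq\exists r.\hat X,\qquad\text{(b)}\quad\hat Y\sqsubseteq\exists r.\hat Y,\qquad\text{(c)}\quad\hat X\sqsubseteq\exists r.\exists r.(K\sqcap V),\\
&\text{(d)}\quad\hat X\sqcap\hat Y\sqsubseteq D,\ \text{ where $D$ is a name or is $\exists r.F$ with $F$ forbidden.}
\end{aligned}$$

**Proposition 4.6.**

1. *For every counterexample, $Q_{p_1}\sqcap V$ is legal and $\operatorname{last}_{0^+}(Q_{p_1}\sqcap V)\le n$ for some $n\in S(M)$.*
2. *For every $n\in S(M)$, there is a counterexample with $V\sqsubseteq\Diamond_{0^+}^{n}B_1$.*

*Proof.* (1) Since (d) fails, $\hat X$ and $\hat Y$ are conjunctions of concepts $\exists r.C$ with $C$ legal. Call these $C$ their *members*. Since (a) fails, each member $C$ of $\hat X$ satisfies $C\not\sqsubseteq\hat X$. Hence $C\not\sqsubseteq\exists r.C'$ for some member $C'$.

Starting from $C_0=Q_{q_0}$, we obtain members $C_0,C_1,\dots$ with $C_t\not\sqsubseteq\exists r.C_{t+1}$. By Lemma 4.4, their states form an infinite path from $q_0$. Likewise, (b) yields members $E_1,E_2,\dots$ of $\hat Y$, with $E_1=Q_{p_1}\sqcap V$, whose states form a path from $p_1$.

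Since (c) fails and $K\sqcap V\equiv K\sqcap E_1$, Lemma 4.4(2) applies to every pair $C_t,E_1$. For all $t$ and $i$ it gives
$$\operatorname{first}_{i^-}(E_1)\le\operatorname{first}_{i^-}(C_t)-1,\qquad\operatorname{last}_{i^+}(E_1)\ge\operatorname{last}_{i^+}(C_t)-1.\tag{9}$$
All modes of $C_1$ are $\mathsf z$, so $\operatorname{first}_{i^-}(E_1)$ is finite. This value strictly decreases while the second path stays in $p_1$. So that path reaches $p_2$, say at $E_{N-1}$, where $N\ge3$.

We have $\operatorname{first}_{i^-}(E_{N-1})\ge1$ and $\operatorname{last}_{i^+}(E_{N-1})\le1$. Going back $N-2$ steps gives $\operatorname{first}_{i^-}(E_1)\ge N-1$ and $\operatorname{last}_{i^+}(E_1)\le N-1$. By (9), for all $t$ and $i$,
$$\operatorname{first}_{i^-}(C_t)\ge N,\qquad\operatorname{last}_{i^+}(C_t)\le N.$$

Now take a block on track $i$ of the word spelled by the first path, and let $t$ be the position of its last $\mathsf s$. Both registers are in mode $\mathsf z$ there, so Lemma 4.4(1) gives
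$$\operatorname{first}_{i^+}(C_t)\le N\le\operatorname{last}_{i^-}(C_t).$$
At each remaining letter of the block, $\operatorname{first}_{i^+}$ drops by at least one and stays positive. So at most $N-1$ letters remain, and the block is finite. At each of them $\operatorname{last}_{i^-}$ drops by at most one, and it is at most $1$ at the final $\mathsf e$. So at least $N-1$ letters remain.

The word is thus an $N$-schedule, and $n=N-1$ belongs to $S(M)$ by Lemma 4.1.

(2) Let $N=n+1$, and take a path that spells an $N$-schedule. Along it, give a register the value $N$ in mode $\mathsf z$, and decrement it otherwise. This yields an infinite sequence of exact concepts, each following the previous one. Only finitely many distinct concepts $C$ occur. Let $X$ be the conjunction of the corresponding $\exists r.C$. Form $Y$ in the same way from
$$[p_1,N-1],\ \dots,\ [p_1,2],\ [p_2,1],\ [p_3,N],\ [p_3,N],\ \dots,$$
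where all registers have the indicated value. Let $V$ be the conjunction of all $\Diamond_{i^+}^{N-1}B_1$ and $\Diamond_{i^-}^{N-1}A_1$. Then $Q_{p_1}\sqcap V=[p_1,N-1]$, and we have $\hat X\equiv X$ and $\hat Y\equiv Y$.

Every left-hand side in $\mathcal O_{\Gamma_M}$ has a name as a conjunct. So $X$, $Y$ and $X\sqcap Y$ carry no names, and their successors are just their members. By Lemma 4.5, (a), (b) and (d) fail.

Suppose (c) held. Then some member $C$ of $X$ has a successor subsumed by $K\sqcap V$, and this must be some $R_j$. So $C$ has $B_1$ at depth $N$ in a register $i^+$, or $A_1$ at depth $N$ in a register $i^-$. But in main states $i^+$ has mode $\mathsf z$ or $\mathsf a$, and $i^-$ never has mode $\mathsf a$. The table in Lemma 4.5 excludes both cases. ∎

**Theorem 4.7.** *The following problems are $\Pi^0_1$-complete for $\mathcal{EL}$.*

1. *Given an ontology $\mathcal O$ and an axiom $\tau$ with variables, does $\mathcal O$ entail every instance of $\tau$ by concepts over the signature of $\mathcal O$?*
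2. *Given an ontology $\mathcal O$ and a generator $g$, does $\mathcal O$ satisfy $g$ w.r.t. $\mathcal L_{\rm all}$?*

*Hardness holds for a fixed $\tau$ and a fixed $g$, each with three variables. It also holds for a fixed $\mathcal O$, with $\tau$ or $g$ as the input.*

*Proof.* Both problems are in $\Pi^0_1$ because subsumption is decidable. For hardness, we reduce from emptiness of $S(M)$. By Proposition 4.6, this is equivalent to the absence of counterexamples.

Take new roles $u,v$ and new names $\mathsf{Bad},\mathsf{Alien}$. Let $\mathcal O'_\Gamma$ extend $\mathcal O_\Gamma$ by $\exists u.D\sqsubseteq\mathsf{Bad}$ for every $D$ in (d), and by
$$\begin{gathered}
\exists u.\mathsf{Alien}\sqsubseteq\mathsf{Bad},\qquad\mathsf{Bad}\sqsubseteq\mathsf{Alien},\qquad\exists r.\mathsf{Alien}\sqsubseteq\mathsf{Alien},\\
\exists u.\top\sqsubseteq\mathsf{Alien},\qquad\exists v.\top\sqsubseteq\mathsf{Alien}.
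\end{gathered}$$
By Lemma 2.2, subsumers of $\Sigma$-concepts are unchanged. Every other concept over the extended signature is subsumed by $\mathsf{Alien}$, by induction on depth. The canonical model then shows, for $E$ over the extended signature, that $\exists u.E\sqsubseteq\mathsf{Bad}$ fails exactly when $E$ is a $\Sigma$-concept subsumed by no $D$ in (d).

*Fixed axiom and generator.* Read $X,Y,V$ as variables, and let
$$\tau=\text{(a)}\vee\text{(b)}\vee\text{(c)}\vee\big(\exists u.(\hat X\sqcap\hat Y)\sqsubseteq\mathsf{Bad}\big).$$
We use the same names $Q_{q_0},Q_{p_1}$ for every machine, so $\tau$ does not depend on $M$. By Lemma 2.3, the instances of $\tau$ over the extended signature that $\mathcal O'_{\Gamma_M}$ fails to entail are exactly the counterexamples. For the second problem, take
$$g:\{U\sqsubseteq{?X},\ U\sqsubseteq{?Y},\ U\sqsubseteq{?V}\}\to\{\tau\}.$$
By Lemma 2.2, its body holds exactly for triples of $\Sigma$-concepts.

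*Fixed ontology.* Let $\Gamma^*$ have one state for each assignment of modes to the twelve registers, and all possible edges, including loops. We use the ontology $\mathcal O'_{\Gamma^*}$ and move $\Gamma_M$ into the axiom.

For a state $q$ of $\Gamma_M$, let $\bar q$ be its assignment of modes. Take variables $V$ and $X_q$, one for each $q$. Put $\hat X_{q_0}=X_{q_0}\sqcap\exists r.Q_{\bar q_0}$ and $\hat X_{p_1}=X_{p_1}\sqcap\exists r.(Q_{\bar p_1}\sqcap V)$, and put $\hat X_q=X_q$ otherwise. Let $\tau_M$ join the following axioms by $\vee$:

* $\hat X_q\sqsubseteq\exists r.H_q$ for each $q$, where $H_q$ is the conjunction of the $\hat X_p$ with $q\to p$;
* $\hat X_q\sqsubseteq\exists r.\exists r.(K\sqcap V)$ for each main state $q$;
* $\exists u.\hat X_q\sqsubseteq\mathsf{Bad}$ and $\hat X_q\sqsubseteq\exists r.Q_m$, for each $q$ and each state $m\ne\bar q$ of $\Gamma^*$.

Suppose all of these fail, and let $C$ be a member of $\hat X_q$ with state $\bar q$. Then $C\not\sqsubseteq\exists r.C'$ for a member $C'$ of some $\hat X_p$ with $q\to p$. By Lemma 4.4, $C'$ has a state, which can only be $\bar p$. We obtain the two paths in $\Gamma_M$ used for Proposition 4.6(1), and the rest of that proof is unchanged.

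Conversely, take the two sequences in the proof of Proposition 4.6(2), rename each state $q$ to $\bar q$, and make the concepts met at $q$ the members of $X_q$. With the same $V$, all the axioms fail. The generator is obtained from $\tau_M$ as before. ∎

**Remark 4.8.** The generator in the second problem needs a body. An axiom holds for all substitutions from $\mathcal L_{\rm all}$ iff it holds when its variables are replaced by distinct fresh names, and this can be checked in polynomial time.

### 4.4 GBoxes with negation

A generator may now carry *negative guards* $\mathbf{not}\ \alpha_1,\dots,\mathbf{not}\ \alpha_m$, where the $\alpha_i$ are axioms with variables. It fires for $\sigma$ if its body is entailed and no $\alpha_i\sigma$ is. In the spirit of the semi-positive GBoxes of [8], we consider guards that the heads cannot affect.

**Definition 4.9.** Let $\mathcal O$ be an ontology over a finite signature $\Sigma$, with a name $U\in\Sigma$ such that $U\sqsubseteq_{\mathcal O}C$ for all $\Sigma$-concepts $C$. A GBox $G$ with negative guards is an *observer* of $\mathcal O$ if, in each generator,

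1. the body and the guards use only variables and symbols from $\Sigma$;
2. the body contains $U\sqsubseteq{?X}$ for every variable $?X$ of the generator;
3. the left-hand side of every head axiom contains a concept or role name outside $\Sigma$.

We write $\mathsf{Obs}(G,\mathcal O)$ for $\mathcal O$ together with all $T_H\sigma$ such that the generator fires for $\sigma$ in $\mathcal O$.

Any ontology can be given such a $U$ by an axiom like (1). By Lemma 2.2, the same instances fire in $\mathsf{Obs}(G,\mathcal O)$ as in $\mathcal O$, so this theory is already the fixpoint.

**Theorem 4.10.** *From $\mathcal O$ and an observer $G$ of $\mathcal O$, one can compute a negation-free GBox $G'$ with $\mathsf{Exp}(G',\mathcal O,\mathcal L_{\rm all})\equiv\mathsf{Obs}(G,\mathcal O)$.*

The idea is to replace "if not $\alpha$ then $\eta$" by $\alpha\vee\eta$, and to supply finitely many generators that remove every false disjunct.

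*Proof.* A *clause* $\alpha\Rightarrow\alpha_1,\dots,\alpha_n$, with $n\ge0$, consists of axioms with variables. It is *sound* if, for every substitution $\sigma$ of $\Sigma$-concepts, $\mathcal O\models\alpha\sigma$ implies $\mathcal O\models\alpha_i\sigma$ for some $i$.

Let $d$ bound the depth of the concepts in $\mathcal O$. Let $\Phi_k$ be a finite set of representatives, up to logical equivalence, of the $\Sigma$-concepts of depth at most $k$. We use the following clauses, for all roles $r\in\Sigma$.

* **(R1)** $?X\sqsubseteq{?Y}\sqcap{?Z}\ \Rightarrow\ {?X}\sqsubseteq{?Y}$.
* **(R2)** $F\sqsubseteq P\ \Rightarrow$ (no conclusion), for $F\in\Phi_{d+1}$ and names $P\in\Sigma$ with $F\not\sqsubseteq_{\mathcal O}P$.
* **(R3)** $F\sqsubseteq\exists r.?Z\ \Rightarrow\ F_1\sqsubseteq{?Z},\dots,F_n\sqsubseteq{?Z}$, for $F\in\Phi_{d+1}$ with $r$-successors $F_1,\dots,F_n$ in $\mathcal I_{\mathcal O}$.
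* **(R4)** Let $F\in\Phi_d$, and let $H$ be a concept name in $\Sigma$ or $\exists s.?Z$ with $s\in\Sigma$. The premise is $?X\sqcap\exists r.?Y\sqsubseteq H$. The conclusions are:
  * $?X\sqcap\exists r.F\sqsubseteq H$;
  * $?Y\sqsubseteq F'$, for each $F'\in\Phi_d$ with $F\not\sqsubseteq_{\mathcal O}F'$;
  * $?Y\sqsubseteq{?Z}$, if $H=\exists r.?Z$.

This is a finite, computable list. The $F_i$ in (R3) have depth at most $d$.

*The clauses are sound.* This is clear for (R1) and (R2), and follows from Lemma 2.1 for (R3). For (R4), take an instance in which the premise holds and all conclusions after the first fail. Then every $\Sigma$-concept of depth at most $d$ that subsumes $Y$ also subsumes $F$.

Add to $\mathcal I_{\mathcal O}$ a copy $e$ of the element $X\sqcap\exists r.F$, with the same names and outgoing edges, and with one extra $r$-edge to $Y$. The copy and the original satisfy the same $\Sigma$-concepts of depth at most $d+1$, so we still have a model of $\mathcal O$. As $e$ satisfies $X\sqcap\exists r.Y$, it satisfies $H$. The extra edge cannot witness $H$, since $Y\not\sqsubseteq_{\mathcal O}Z$ when $H=\exists r.Z$. So the original satisfies $H$, which is the first conclusion.

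*The GBox $G'$.* Choose $u,v$ outside $\Sigma$ and not occurring in $G$. For each clause, $G'$ contains
$$\{U\sqsubseteq{?X} : {?X}\text{ in the clause}\}\cup\{\alpha\vee({?L}\sqsubseteq{?R})\}\ \to\ \{\alpha_1\vee\dots\vee\alpha_n\vee({?L}\sqsubseteq{?R})\},$$
with new variables $?L,?R$. For each generator $T_B\to T_H$ of $G$ with guards $\alpha_1,\dots,\alpha_m$, it contains
$$T_B\to\{\alpha_1\vee\dots\vee\alpha_m\vee\eta:\eta\in T_H\}.$$

*The theory $\mathsf{Obs}(G,\mathcal O)$ satisfies $G'$.* By Lemma 2.2, whenever a body is entailed, all variables other than $?L,?R$ receive $\Sigma$-concepts. On these the theory agrees with $\mathcal O$. By Lemma 2.3, it entails a $\vee$-axiom iff it entails one of the disjuncts. So generators of the first kind are satisfied by soundness, and those of the second kind by the definition of $\mathsf{Obs}$.

*It is the weakest such theory.* Let $\mathcal T$ entail $\mathcal O$ and satisfy $G'$. Call an axiom $\alpha$ *removable* if $\mathcal T\models\alpha\vee\zeta$ implies $\mathcal T\models\zeta$ for all axioms $\zeta$. This property is preserved when a side of $\alpha$ is replaced by a logically equivalent concept. If all conclusions of a $\Sigma$-instance of a clause are removable, so is its premise: apply the generator for the clause, and remove the conclusions from left to right.

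We claim that $C\sqsubseteq D$ is removable for all $\Sigma$-concepts with $C\not\sqsubseteq_{\mathcal O}D$. Let $m(C)$ count the occurrences in $C$ of existential restrictions of depth greater than $d+1$. We use induction on $m(C)$, and within that on the depth of $D$. By (R1), we may replace $D$ by a conjunct that does not subsume $C$.

If $m(C)=0$, we may assume $C\in\Phi_{d+1}$, and (R2) or (R3) applies. The conclusions of (R3) are not entailed by $\mathcal O$, still have $m=0$, and have shallower right-hand sides. So they are removable.

Otherwise write $C$ as $X\sqcap\exists r.Y$, where $\exists r.Y$ has depth greater than $d+1$. Let $F\in\Phi_d$ represent the conjunction of all members of $\Phi_d$ that subsume $Y$. Consider (R4) for $F$ and $D$. Its first conclusion is not entailed by $\mathcal O$, since $C\sqsubseteq_{\mathcal O}X\sqcap\exists r.F$. The conclusions $Y\sqsubseteq F'$ are not entailed, by the choice of $F$. If $D=\exists r.Z$, then $Y\sqsubseteq Z$ is not entailed either, since $C\not\sqsubseteq_{\mathcal O}D$. All these left-hand sides have smaller $m$, so all conclusions are removable. This proves the claim.

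Finally, let a generator of $G$ fire for $\sigma$ in $\mathcal O$. Then $\mathcal T$ entails $(\alpha_1\vee\dots\vee\alpha_m\vee\eta)\sigma$ for each head axiom $\eta$, and each $\alpha_i\sigma$ is removable. So $\mathcal T\models\eta\sigma$. Hence $\mathcal T\models\mathsf{Obs}(G,\mathcal O)$. ∎

### 4.5 Finite representability

**Theorem 4.11.** *Let the input consist of an $\mathcal{EL}$ ontology $\mathcal O$ and a negation-free GBox $G$.*

1. *Deciding whether $\mathsf{Exp}(G,\mathcal O,\mathcal L_{\rm all})$ is finitely representable is $\Sigma^0_2$-complete.*
2. *No algorithm outputs a finite expansion on all inputs that have one, whatever it does on other inputs. Under the same promise, no algorithm decides whether the expansion entails a given inclusion between concept names.*

*Proof.* By compactness, the expansion is finitely representable iff some finite $\mathcal O'$ with $\mathcal O\subseteq\mathcal O'\subseteq\mathcal O_\omega$ satisfies $G$. The set $\mathcal O_\omega$ is recursively enumerable, uniformly in the input, and satisfaction is in $\Pi^0_1$. So the problem is in $\Sigma^0_2$.

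For the lower bounds, let $\mathcal O=\mathcal O_{\Gamma_M}$ and $j=0^+$, and let $\mathsf{Out}$ be a new name. Consider the generator with variables $?X,?Y,?V,?W$ and

* body consisting of $?V\sqsubseteq\Diamond_j?W$ and the four axioms $U\sqsubseteq{?X},\dots,U\sqsubseteq{?W}$;
* negative guards (a)–(d);
* head $\mathsf{Out}\sqsubseteq K_j\sqcap{?W}$.

It is an observer of $\mathcal O$. Theorem 4.10 gives a negation-free GBox $G_M$ whose expansion has the form
$$\mathcal E_M=\mathcal O\cup\{\mathsf{Out}\sqsubseteq D:D\in\mathcal D\}.$$

Call a $\Sigma$-concept $D$ *$n$-short* if $D\sqsubseteq_{\mathcal O}K_j$ and its only non-basic names in register $j$ are $B_0$ and $B_1$, at depths less than $n$. Each $D\in\mathcal D$ comes from a counterexample with $V\sqsubseteq_{\mathcal O}\exists r.D$. By Proposition 4.6(1) and $(\ast)$, it is $n$-short for some $n\in S(M)$. By Proposition 4.6(2), $\mathcal D$ contains $K_j\sqcap\Diamond_j^{n-1}B_1$ for every $n\in S(M)$.

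*Suppose $S(M)$ is finite.* We show by induction that an $n$-short $D$ is $\mathcal O$-equivalent to a $\Sigma$-concept of depth at most $n$. For $n=0$, Lemma 4.2 with $D_i=K_j$ gives $D\equiv_{\mathcal O}K_j$. For $n>0$, consider a conjunct $\exists r.D'$ of $K_j\sqcap D$. If $D'\not\sqsubseteq_{\mathcal O}K_j$, it is redundant by (2) and (8). Otherwise $D'$ is $(n-1)$-short, and the induction hypothesis applies.

So $\mathcal D$ is finite up to $\mathcal O$-equivalence, and $\mathcal E_M$ is finitely representable.

*Suppose $S(M)$ is infinite.* Put $L_n=K_j\sqcap\Diamond_j^nB_0$. By (4) and Lemma 4.2, applied to $L_n,L_{n-1},\dots,L_0,K_j,K_j,\dots$, every $n$-short concept subsumes $L_n$.

If $\mathcal E_M$ were finitely representable, it would follow from a finite subset of itself, and hence from $\mathcal O\cup\{\mathsf{Out}\sqsubseteq L_n\}$ for some $n$. Since $\mathsf{Out}$ does not occur in $\mathcal O$, we may interpret it as $L_n$. This gives $\Diamond_j^{n+1}B_0\sqsubseteq_{\mathcal O}\Diamond_j^{m}B_1$ for every $m\in S(M)$. For $m>n+1$, that contradicts the table in Lemma 4.5.

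Thus $\mathcal E_M$ is finitely representable iff $S(M)$ is finite, which proves part 1.

For part 2, restrict to machines with $|S(M)|\le1$. Then $\mathcal E_M$ is always finitely representable, and it entails $\mathsf{Out}\sqsubseteq K_j$ iff $S(M)\ne\emptyset$. So this entailment is undecidable. An algorithm that outputs a finite expansion would decide it. ∎

**Remark 4.12.** In [8], $G_1$ is *contained* in $G_2$ if, for every ontology, the expansion under $G_2$ entails the one under $G_1$. The variable-free generator $\mathcal O\to\{\mathsf{Out}\sqsubseteq K_j\}$ is contained in $G_M$ iff $S(M)\ne\emptyset$. So the statement in [8, Section 4.1] that containment is decidable for infinite languages does not hold for $\mathcal L_{\rm all}$.

## 5 Related work

**Concept variables** in $\mathcal{EL}$ are studied by Hirschbrunn and Kazakov [9, 10], who identify decidable fragments for reasoning from axiom schemata. Unrestricted schemata can express string rewriting, much as role-value maps do [2], so undecidability of entailment from a GBox is to be expected. Theorem 4.7 concerns the opposite direction, from an ordinary ontology to a schema.

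**Unification** in $\mathcal{EL}$ is NP-complete without a TBox [6] and for cycle-restricted TBoxes [3]. The work closest to ours is that of Baader, Borgwardt and Morawska [4] on **disunification**, which adds negative constraints over a fixed finite signature. Without a TBox, they prove NP-completeness of dismatching and of local disunification. Theorem 4.7 shows that disunification modulo a general TBox is undecidable, already with one negative constraint and no positive ones.

Under the correspondence between $\mathcal{EL}$ and semilattices with monotone operators [6], the theorem also gives a finitely presented such algebra whose valid identities with constants are undecidable. Its word problem is in polynomial time.

**Admissibility** of inference rules [15] corresponds to satisfaction of generators. Wolter and Zakharyaschev [16] prove undecidability of unification and admissibility for modal logics with the universal modality or nominals. A recent preprint of Pawlowski [13] proves undecidability of unification for $\mathbf K$. These reductions use the Boolean connectives, which $\mathcal{EL}$ lacks.

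**The core chase** of Deutsch, Nash and Remmel [7] finds a finite universal model of database dependencies whenever one exists. Theorem 4.11 rules out an analogous procedure for GBoxes over $\mathcal L_{\rm all}$.

**Proof techniques.** Lemma 4.1 adapts the encoding of counters by clocks and an unknown parameter, due to Alur, Henzinger and Vardi [1]. The clauses in Theorem 4.10 form a refutation calculus in the tradition of Łukasiewicz [11]. Turning multiple-conclusion rules into ordinary rules by a side disjunct is a familiar device from the study of admissible rules in logics with the disjunction property.

## 6 Future work

**Restricted ontologies.** Our reduction uses cyclic axioms and complex left-hand sides. It does not settle satisfaction of generators for terminologies or for cycle-restricted TBoxes.

**Fewer variables.** The fixed generator has three variables. We do not know whether satisfaction is decidable for generators with one.

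**The cost of eliminating negation.** The sets $\Phi_k$ make our translation non-elementary in the depth of the ontology. It would be useful to find a small translation, and to extend it to guards that the generated axioms can affect.
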